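# Asymptotically optimal demand response contracting with finitely many meter readings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aïd, Possamaï and Touzi found the optimal contract between an electricity producer and a consumer who controls the mean and the volatility of his load, when energy has constant marginal value and cost. That contract requires continuous observation of the load. We compute, exactly to first order, what the producer loses when the payment may depend only on the load at finitely many dates fixed in advance. We keep exponential utilities and bounded efforts, with a non-binding cap on the mean effort. The net value of energy may be any smooth, Lipschitz, concave and non-constant function.

We first prove that the problem with continuous observation has a classical value function and an optimal contract. We then show that the loss with $n$ equally spaced, or optimally spaced, readings is $C/n+o(1/n)$, and we identify both constants. The lower bound covers all admissible Borel functions of the readings. It is matched by contracts built from the first three powers of the increments. In the linear model, with a non-binding volatility floor, these are explicit rebate contracts, and they do strictly better at first order than the direct discretisation of the continuous contract.

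## 1 Introduction

A demand response contract pays a consumer to adapt his consumption during a price event. Aïd, Possamaï and Touzi (2022) [1] model it as a Principal–Agent problem with hidden efforts on both the drift and the volatility of the load. Their main result gives the second-best contract when the value and the cost of energy are linear. It consists of a rebate on consumption and a charge on its quadratic variation.

Two questions remain. For nonlinear value and cost, they obtain an optimal contract only if a viscosity solution happens to be smooth [1, Appendix A.3]. Moreover, a quadratic variation cannot be read from finitely many measurements. They note that it can be approximated by a sum of squared increments [1, Section 4.4]. But the consumer keeps acting between readings and adapts to the rule he is offered. The producer, in turn, may choose any function of the readings.

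In this paper we treat both questions for a smooth concave net value of energy, under Assumption 2.1 below. Proposition 3.1 proves the missing smoothness. Our main result, Theorem 3.3, concerns a non-constant net value and deterministic reading dates $t_i$. It states that the best contract written on the readings loses
$$\sum_i (t_{i+1}-t_i)\int_{t_i}^{t_{i+1}}\bar K(t)\,dt+o\big(\max_i(t_{i+1}-t_i)\big),$$
where $\bar K$ is computed from the continuous solution. The value found in [1] is thus the leading term of an expansion. We give the next term, contracts which attain it asymptotically, and the best spacing of the readings.

The main difficulty is the lower bound. A Borel contract may be discontinuous, or may punish rare readings severely, as in Mirrlees (1999) [14]. We show that the consumer's value is nevertheless smooth between readings. We then rescale each period and use a crossing argument to turn a bound along the consumer's own path into a locally uniform bound. This gives the compactness needed to identify the constant.

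The method of payment rates goes back to Holmström and Milgrom (1987) [9] and Sannikov (2008) [19]. Cvitanić et al. (2018) [5] extended it to volatility control. Chiusolo and Hubert [3] and Chiusolo et al. [4] clarified its scope, and Élie et al. (2021) [7] extended [1] to a continuum of consumers. Qian and Qiao [17] study the regularity of the Principal's value in another model. All these works assume continuous observation. Hellwig and Schmidt (2002) [8], Sadzik and Stacchetti (2015) [18], and Ekren and Nadtochiy [6] study limits of models in which the actions are discrete in time as well. The form of our constant recalls the discrete hedging error of Bertsimas et al. (2000) [2], where there is no incentive constraint. We know of no earlier exact expansion of the second-best value in the sampling step.

Section 2 describes the model, Section 3 states the results and Section 4 concludes. The proofs are in the Appendix.

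## 2 The model

The model is that of [1]. Payoffs depend on the efforts per usage only through the total drift, the total variance and the cost. We therefore work with the totals, allocated across usages at least cost.

### 2.1 The consumer

The load $X$ is the canonical process on $C([0,T])$, with $X_0$ given and right-continuous filtration $(\mathcal F_t)$. Fix positive constants $\bar\mu$, $A$, $(\sigma_j,\lambda_j)_{j\le N}$, and $\varepsilon\in(0,1)$. Put $s_+=\sum_j\sigma_j^2$ and $s_-=\varepsilon s_+$. The consumer chooses a law in the set $\mathcal P$ of those under which
$$dX_t=-a_t\,dt+dM_t,\qquad d\langle M\rangle_t=s_t\,dt,$$
where $M$ is a martingale and $(a,s)$ is predictable with values in $[0,\bar\mu A]\times[s_-,s_+]$. His cost of effort is $c(a,s)=a^2/(2\bar\mu)+k(s)$, where
$$k(s)=\min\Big\{\sum_j\frac{\sigma_j^2}{2\lambda_j}\big(\beta_j^{-1}-1\big):\ \beta\in[\varepsilon,1]^N,\ \sum_j\sigma_j^2\beta_j=s\Big\}.$$
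Given a payment $\xi$, he maximises the certainty equivalent
$$-\frac1r\log\mathbb E^{\mathbb P}\big[e^{-r\Pi_A}\big],\qquad \Pi_A=\xi+\int_0^T\big(f(X_t)-c(a_t,s_t)\big)dt .$$
He accepts $\xi$ if the maximum is at least a given level $L_0$.

### 2.2 The producer

The producer's certainty equivalent is
$$-\frac1p\log\mathbb E^{\mathbb P}\big[e^{-p\Pi_P}\big],\qquad \Pi_P=-\xi-\int_0^Tg(X_t)\,dt-\frac h2\langle X\rangle_T .$$
Here $r,p,h>0$. A *contract* is a Borel function $\xi$ of the path such that $\sup_{\mathcal P}\mathbb E^{\mathbb P}[e^{-r\nu\xi}+e^{p\nu\xi}]<\infty$ for some $\nu>1$. The second-best value $V^{\rm SB}$ is the supremum of her certainty equivalent over accepted contracts and optimal responses to them.

A *grid* is a deterministic set $\mathcal T=\{0=t_0<\dots<t_n=T\}$. Write $\Delta_i=t_{i+1}-t_i$ and $|\mathcal T|=\max_i\Delta_i$. Let $V^{\mathcal T}$ be the same supremum, restricted to contracts which are Borel functions of $(X_{t_1},\dots,X_{t_n})$. The set $\mathcal P$ is unchanged.

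**Assumption 2.1.** The derivatives $f'$ and $g'$ are bounded and Lipschitz, the net value $\varphi=f-g$ is concave, and $A>T\|\varphi'\|_\infty$.

This assumption is in force throughout. Its last part ensures that the cap on the mean effort does not bind at the optimum.

### 2.3 Consumer's optimal response

Let $H(z,\gamma)=H_m(z)+H_v(\gamma)$, where
$$H_m(z)=\max_a\{-az-a^2/(2\bar\mu)\},\qquad H_v(\gamma)=\max_s\{\gamma s/2-k(s)\}.$$
The unique maximisers are the Lipschitz functions
$$\hat a(z)=\bar\mu(z^-\wedge A)=-H_m'(z),\qquad \hat s(\gamma)=\sum_j\sigma_j^2\Big(\varepsilon\vee\big(1\wedge(\lambda_j\gamma^-)^{-1/2}\big)\Big)=2H_v'(\gamma).$$
The function $\hat s$ is smooth except at its *kinks* $-1/\lambda_j$ and $-1/(\lambda_j\varepsilon^2)$.

For bounded predictable payment rates $(Z,\Gamma)$, consider as in [1, 5] the contract
$$\xi=L_0+\int_0^TZ\,dX+\frac12\int_0^T(\Gamma+rZ^2)\,d\langle X\rangle-\int_0^T\big(H(Z,\Gamma)+f(X)\big)dt. \tag{2.1}$$
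Under any $\mathbb P\in\mathcal P$,
$$\Pi_A=L_0+\int_0^TZ\,dM+\frac r2\int_0^TZ^2s\,dt-\int_0^T\Big(H(Z,\Gamma)+aZ-\frac{\Gamma s}2+c(a,s)\Big)dt. \tag{2.2}$$
The last integrand is non-negative. Hence the consumer obtains at most $L_0$, with equality exactly when $a=\hat a(Z)$ and $s=\hat s(\Gamma)$.

If $u$ is a classical solution of
$$u_t+f+H(u_x,\,u_{xx}-ru_x^2)=0, \tag{2.3}$$
then the increments of $u(t,X_t)$ are given by the integrals in (2.1), with $Z=u_x$ and $\Gamma=u_{xx}-ru_x^2$.

## 3 Main results

### 3.1 Second-best contract

Following [1], define
$$q(z;w,m)=h-m+rz^2+p(z-w)^2,$$
$$\Phi(z;w,m)=\hat a(z)w+\frac{\hat a(z)^2}{2\bar\mu}-H_v\big(-q(z;w,m)\big),\qquad G(w,m)=-\min_z\Phi(z;w,m).$$

**Proposition 3.1** (Second-best contract).

(i) *The equation*
$$v_t+\varphi+G(v_x,v_{xx})=0,\qquad v(T,\cdot)=0, \tag{3.1}$$
*has a unique classical solution such that $v_x\in C_b^{1+\alpha/2,2+\alpha}$ for some $\alpha\in(0,1)$, $|v_x|\le T\|\varphi'\|_\infty$ and $v_{xx}\le0$.*

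(ii) *The function $\Phi(\cdot\,;v_x,v_{xx})$ has a unique minimiser $z^*(t,x)$. Set $\gamma^*=-q(z^*;v_x,v_{xx})$ and $s^*=\hat s(\gamma^*)$. Then $V^{\rm SB}=v(0,X_0)-L_0$, and the contract (2.1) with rates $(z^*,\gamma^*)(t,X_t)$ is optimal.*

*Proof.* See Appendix A.2.

### 3.2 Second-best contract with finitely many readings

From now on, **$\varphi$ is not constant**. Let $\mathcal O$ be the relatively open set of points of $[0,T)\times\mathbb R$ where $v_x\ne0$ and $\gamma^*$ is not a kink.

**Lemma 3.2** (Regular points). *The complement of $\mathcal O$ is Lebesgue-null.*

*Proof.* See Appendix A.3.

On $\mathcal O$, the derivatives of $q$ and $\Phi$ at $z^*$ are
$$q_z=2\big((r+p)z^*-pv_x\big),\qquad \Phi_{zz}=\bar\mu\mathbf 1_{\{v_x<0\}}+(r+p)s^*-\tfrac12\hat s'(\gamma^*)q_z^2>0 .$$
Define on $\mathcal O$
$$I=\{\gamma:\hat s(\gamma)=s^*\},\qquad \gamma^0=z^*_x-r(z^*)^2,\qquad K=\tfrac14\,s^*\,\Phi_{zz}\,\operatorname{dist}(\gamma^0,I)^2. \tag{3.2}$$
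The closed interval $I$ consists of the rates which induce the optimal variance. It equals $\{\gamma^*\}$ when $\hat s'(\gamma^*)>0$. Finally, let
$$dX^*_t=\big(-\hat a(z^*)+ps^*(z^*-v_x)\big)(t,X_t^*)\,dt+\sqrt{s^*(t,X_t^*)}\,dW_t,\qquad X_0^*=X_0,$$
where $W$ is a Brownian motion. Put $K=0$ outside $\mathcal O$, and $\bar K(t)=\mathbb E[K(t,X_t^*)]$.

**Theorem 3.3** (Value of finitely many readings). *Let Assumption 2.1 hold, with $\varphi$ non-constant. Uniformly over grids, as $|\mathcal T|\to0$,*
$$V^{\mathcal T}=v(0,X_0)-L_0-\sum_i\Delta_i\int_{t_i}^{t_{i+1}}\bar K(t)\,dt+o(|\mathcal T|). \tag{3.3}$$
*For $n$ equal periods, $n(V^{\rm SB}-V^{\mathcal T})\to T\int_0^T\bar K\,dt$. Over all grids with $n$ periods,*
$$n\inf_{\mathcal T}\big(V^{\rm SB}-V^{\mathcal T}\big)\longrightarrow\Big(\int_0^T\sqrt{\bar K(t)}\,dt\Big)^2. \tag{3.4}$$

*Proof.* See Appendix A.5.

The constant can be read as follows. Under continuous observation the producer chooses $Z$ and $\Gamma$ separately. Between two readings they are tied by $\Gamma+rZ^2=\partial_xZ$. Inducing the variance $s^*$ therefore forces the error $Z-z^*$ to have a slope of at least $\operatorname{dist}(\gamma^0,I)$ in the load. Over a period of length $\Delta$ the variance of the load integrates to $s^*\Delta^2/2$, and a unit of squared error costs $\Phi_{zz}/2$.

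We now describe the contracts. Fix a smooth compactly supported $\chi$ with $\chi(y)=y$ near $0$. Let $\gamma^\flat$ and $\zeta$ be bounded Borel functions of $(t,x)$, continuous on $\mathcal O$. Assume that for some $\eta>0$, at every $(t,x)$,
$$\hat s(\gamma)=s^*\quad\text{whenever}\quad|\gamma-\gamma^\flat|\le\eta\,|\gamma^\flat-\gamma^*|. \tag{3.5}$$
With $b=\gamma^\flat+r(z^*)^2$, set
$$\Psi^{t,x}(y)=z^*(t,x)\,y+\tfrac12b(t,x)\chi(y)^2+\tfrac16\zeta(t,x)\chi(y)^3.$$
Let $e_i(x)$ be the consumer's maximal certainty equivalent over $[t_i,t_{i+1}]$ when he starts at $x$ and is paid $\Psi^{t_i,x}(X_{t_{i+1}}-x)$. Define
$$\xi^{\mathcal T}=L_0+\sum_i\Big(\Psi^{t_i,X_{t_i}}(X_{t_{i+1}}-X_{t_i})-e_i(X_{t_i})\Big). \tag{3.6}$$

**Proposition 3.4** (Cubic contracts). *Under the assumptions of Theorem 3.3, the contract (3.6) has a unique optimal response and gives the consumer $L_0$. The producer's certainty equivalent is given by the right side of (3.3), with $K$ replaced by*
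$$K^\flat=\tfrac14s^*\Phi_{zz}(\gamma^\flat-\gamma^0)^2+\tfrac18s^*\hat s'(\gamma^*)(\zeta-\zeta^*)^2,$$
*where $\zeta^*=\gamma^*_x+2rz^*\big(\gamma^*+r(z^*)^2\big)-q_z(\gamma^*-\gamma^0)$.*

*Proof.* See Appendix A.4.

### 3.3 Comparisons

Consider the linear model $f(x)=\kappa x$, $\varphi(x)=\delta x$, with $\delta\ne0$. Then $v_x=w(t):=\delta(T-t)$, and $z^*,\gamma^*,s^*$ depend on time only. The price of volatility in [1] is $\pi=h+p(z^*-w)^2$. Let $\mathcal A=\{t:s^*(t)<s_+\}$ be the set of times at which responsiveness effort is induced.

**Corollary 3.5** (Linear model). *Assume that $A>|\delta|T>0$, and that the volatility floor does not bind: $\lambda_j|\gamma^*(t)|<\varepsilon^{-2}$ for all $j,t$.*

(i) *Almost everywhere, $\bar K=\frac14s^*\Phi_{zz}\pi^2\mathbf 1_{\mathcal A}$. With $n$ equal periods, the loss is of exact order $1/n$ if $\mathcal A\neq\emptyset$, and is $O(1/n^2)$ otherwise.*

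(ii) *Put $y_i=\chi(X_{t_{i+1}}-X_{t_i})$. For a suitable constant $\xi^{\rm f}$, the rebate contract*
$$\begin{aligned}\xi^{\rm f}&+\sum_i\Big(\kappa\Delta_i(X_0-X_{t_i})+\big(z^*(t_{i+1})-z^*(t_i)\big)(X_0-X_{t_{i+1}})\Big)\\&-\sum_{i:\,t_i\in\mathcal A}\pi(t_i)\Big(\frac{y_i^2}2+\frac p3(w-z^*)(t_i)\,y_i^3\Big)\end{aligned}$$
*attains $V^{\mathcal T}$ up to $o(|\mathcal T|)$.*

(iii) *The direct discretisation of the contract of [1] replaces the last sum by $\frac12\sum_i\pi(t_i)y_i^2$, with $\xi^{\rm f}$ adjusted to give the consumer $L_0$. It adds to $\bar K$ the almost everywhere positive function*
$$\tfrac12s^*\hat s'(\gamma^*)\,p^2\pi^2(z^*-w)^2\,\mathbf 1_{\mathcal A}+\tfrac14s^*\Phi_{zz}\pi^2\,\mathbf 1_{\mathcal A^c}.$$

*Proof.* See Appendix A.6.

Two changes to the continuous contract thus remove the excess loss. The volatility charge is dropped when it induces no effort, since it then only adds noise. When it does induce effort, a charge on cubed increments adjusts that effort to the unavoidable error in $Z$.

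In off-peak periods ($\delta>0$), we have $\bar K=\frac14(r+p)(s^*\pi)^2\mathbf 1_{\mathcal A}$. By [1, Section 3.3], continuous observation attains the first-best value in that case. The corollary then also gives the gap to the first-best.

## 4 Conclusion

For a smooth, concave and non-constant net value of energy, we obtained the exact first-order cost of contracting on finitely many readings, and contracts which attain it asymptotically. The readings are exact values of the load at dates fixed in advance. We do not treat meters which report only the energy used over each period, or reading dates which depend on the path. We also make no claim on the size of the remainder at a given metering frequency.

## A Technical proofs

The constants $C$ and $c_0>0$ may change from line to line. They never depend on the grid.

### A.1 Results used from the literature

**(T1)** [13, Chapter V, Theorem 8.1]. Let $F(w,m)$ have a locally Lipschitz gradient, with $s_-\le2F_m\le s_+$, and with $F_w$ bounded when $w$ stays bounded. Let $f_0'$ be bounded and Lipschitz, and let $\Psi'\in C_b^\infty$. On any finite interval ending at $t_1$, the problem
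$$w_t+(F(w,w_x))_x+f_0'=0,\qquad w(t_1,\cdot)=\Psi',$$
has a solution in $C_b^{1+\alpha/2,2+\alpha}$.

It follows that $u=\Psi+\int_t^{t_1}(F(w,w_x)+f_0)$ satisfies $u_x=w$ and $u_t+F(u_x,u_{xx})+f_0=0$. The maximum principle gives $|u_x|\le\|\Psi'\|_\infty+(t_1-t)\|f_0'\|_\infty$. This applies in particular to (2.3).

**(T2)** (Evans–Krylov and Krylov–Safonov estimates; see [12, 20].) Consider, on an open strip,
$$U_t+\inf_\nu\{\tfrac12s_\nu U_{xx}+b_\nu U_x+c_\nu(x)U+e_\nu(x)\}=0,$$
or the same equation with a supremum. Assume that $s_\nu\in[s_-,s_+]$, and that the other coefficients are bounded and Lipschitz on compact sets, uniformly in $\nu$. Then classical solutions obey interior $C^{1+\alpha/2,2+\alpha}$ estimates in terms of these bounds and their local supremum norm. If $e_\nu=0$ and $U\ge0$, Harnack's inequality $\sup_{\mathcal K}U\le CU(t,x)$ holds for each compact $\mathcal K$ lying strictly after time $t$, with $C$ independent of $U$.

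**(T3)** [16, Theorem 2.3]. Consider a family of laws on path space which has an analytic graph and is stable under conditioning and pasting. The conditional optimal values of a Borel payoff are universally measurable and satisfy the dynamic programming principle.

**(T4)** [11, Chapter 2]. A stochastic differential equation with bounded Borel coefficients and uniformly positive variance has a weak solution. The graph of a solution spends zero time in any Lebesgue-null set.

### A.2 Proof of Proposition 3.1: Second-best contract

**Lemma A.1.** *For $|w|<A$ and $m<h$, the function $\Phi(\cdot\,;w,m)$ has a unique minimiser $\hat z$, which is locally Lipschitz in $(w,m)$. With $s=\hat s(-q(\hat z))$,*
$$\hat z=\Lambda w,\qquad\Lambda=\frac{ps+\bar\mu\mathbf 1_{\{w<0\}}}{(r+p)s+\bar\mu\mathbf 1_{\{w<0\}}}, \tag{A.1}$$
$$c_0(z-\hat z)^2\le\Phi(z)-\Phi(\hat z)\le C(z-\hat z)^2,\qquad z\in\mathbb R. \tag{A.2}$$
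*Moreover, $G_m=s/2$ and $G_w=-\hat a(\hat z)+ps(\hat z-w)$.*

*Proof.* Write $q=q_0+(r+p)(z-z_0)^2$, where $z_0=pw/(r+p)$ and $q_0>0$. Split $\Phi=\Phi_1+\Phi_2$, with
$$\Phi_1=\tfrac{\bar\mu}2\big((z^-\wedge A+w)^2-w^2\big),\qquad\Phi_2=-H_v(-q).$$
Then $\Phi_2'=(r+p)\hat s(-q)(z-z_0)$. Since $0\le2|\gamma|\hat s'(\gamma)\le\hat s(\gamma)$, we have almost everywhere
$$\Phi_2''=(r+p)\big(\hat s(-q)-2(q-q_0)\hat s'(-q)\big)\in[0,(r+p)s_+].$$

If $w\ge0$, then $0\le\Phi_1\le\bar\mu(wz^-+(z^-)^2/2)\le C(z-z_0)^2$. So $\hat z=z_0$ and (A.2) holds.

If $w\le0$, both parts are non-increasing on $(-\infty,w]$ and non-decreasing on $[z_0,\infty)$. On $[w,z_0]$ we have $\Phi''\ge\bar\mu$. Hence $\hat z$ is the root of the strongly increasing function $\bar\mu(z-w)+\Phi_2'(z)$. This gives (A.1) and the Lipschitz dependence. The lower bound in (A.2) follows from strong convexity on $[w,z_0]$, and from $|\Phi_2'|\ge(r+p)s_-|z-z_0|$ outside. The upper bound follows from $\Phi_1\le\frac{\bar\mu}2((z-w)^2-w^2)$, with equality at $\hat z$.

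The envelope theorem gives the derivatives of $G$. ∎

**Proof of (i).** Choose a smooth $\chi_1$ with $|\chi_1|<A$, equal to the identity for $|w|\le T\|\varphi'\|_\infty$. Choose a smooth $\chi_2<h$ with $0\le\chi_2'\le1$, equal to the identity on $(-\infty,0]$. By Lemma A.1, (T1) applies to
$$F(w,m)=G(\chi_1(w),\chi_2(m))+\tfrac12s_+(m-\chi_2(m)),$$
with $f_0=\varphi$ and $\Psi=0$. The solution $v$ satisfies $|v_x|\le T\|\varphi'\|_\infty$.

The function $m=v_{xx}$ vanishes at $T$ and is a bounded weak solution of
$$m_t+(F_mm_x+F_wm)_x=-\varphi''\ge0.$$
Testing with $m^+e^{-|x|}$ and applying Gronwall's lemma gives $m\le0$. So the truncations are inactive and $v$ solves (3.1). The difference of two such solutions solves a linear equation with bounded coefficients and has linear growth, which gives uniqueness. ∎

We record a consequence:

**(R)** The functions $z^*,\gamma^*,s^*$ are bounded, Lipschitz in $x$, and $\frac{1+\alpha}2$-Hölder in $t$. On $\mathcal O$ their $x$-derivatives are continuous, by the implicit function theorem.

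Where $\hat s'(\gamma^*)=0$ in $\mathcal O$, the interval $I$ is locally constant. So $K$ is bounded and continuous on $\mathcal O$.

We next define the rate at which a contract loses value. Let $B(\gamma,s)=H_v(\gamma)-\gamma s/2+k(s)$. Since $H_v'$ is Lipschitz,
$$\begin{gathered}B(\gamma,s)\ge c_0(s-\hat s(\gamma))^2,\\ B(\gamma,\hat s(\gamma'))=H_v(\gamma)-H_v(\gamma')-H_v'(\gamma')(\gamma-\gamma')\le C(\gamma-\gamma')^2.\end{gathered} \tag{A.3}$$
With $\Phi$ and $q$ evaluated at $(v_x,v_{xx})(t,x)$, put
$$\ell(z,s)=\Phi(z)-\Phi(z^*)+B(-q(z),s)=G+\hat a(z)v_x+c(\hat a(z),s)+\tfrac12s\,q(z).$$
Let $\bar z$ be the projection of $z$ on $[-A,A]$, and set $\tilde\ell=\ell-\frac12ps(z-\bar z)^2$. We have $\hat a(z)=\hat a(\bar z)$ and $q(z)-q(\bar z)\ge(r+p)(z-\bar z)^2$. Therefore
$$\tilde\ell(z,s)\ge\ell(\bar z,s)+\tfrac12rs(z-\bar z)^2\ge c_0\big((z-z^*)^2+(s-s^*)^2\big). \tag{A.4}$$

The *loss* of a contract and a response is $v(0,X_0)-L_0$ minus the producer's certainty equivalent. For bounded predictable $\theta$, let $\mathbb Q$ have density $\mathcal E(\int\theta\,dM)_T$ with respect to $\mathbb P$.

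**Lemma A.2.**

(i) *Let $\xi$ be any accepted contract and $\mathbb P$ an optimal response. Put $\mathcal M_t=\mathbb E^{\mathbb P}[e^{-r\Pi_A}|\mathcal F_t]$, and define $Z$ by $d[\mathcal M,M]=-r\mathcal M_-Zs\,dt$. With $\theta=p(\bar Z-v_x)$, the loss is at least $\mathbb E^{\mathbb Q}\int_0^T\tilde\ell(Z,s)\,dt$.*

(ii) *For a contract (2.1), and a response with $a=\hat a(Z)$ and $s=\hat s(\Gamma)$, take $\theta=p(Z-v_x)$. The loss equals $\frac1p\log\mathbb E^{\mathbb Q}\exp\big(p\int_0^T\ell(Z,s)\,dt\big)$.*

*Proof.* (i) We use the classical first-order condition at fixed volatility, in the spirit of [3]. The variable $\Pi_A$ has all moments, and $e^{-r\Pi_A}$ has a moment of order greater than one. By Girsanov's theorem the consumer can replace $a$ by $a+\eta(a'-a)$ without changing $s$, for any admissible $a'$. Differentiating at $\eta=0$ gives
$$\mathbb E^{\mathbb P}\int_0^T\mathcal M\,(Z+a/\bar\mu)(a'-a)\,dt\ge0.$$
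Hence $a=\hat a(Z)$. Itô's formula and (3.1) then give
$$\Pi_P=v(0,X_0)-\Pi_A+\int_0^T\Big(\frac s2\big(rZ^2+p(Z-v_x)^2\big)-\ell\Big)dt+\int_0^Tv_x\,dM. \tag{A.5}$$

The Kunita–Watanabe decomposition gives $\mathcal M=\mathcal M_0\,\mathcal E(-r\int Z\,dM)\,\mathcal N$. Here $\mathcal N$ is a positive local martingale with $\mathcal N_0=1$ and $[\mathcal N,M]=0$, so it is also a $\mathbb Q$-supermartingale.

Let $Y=-r^{-1}\log\mathcal M$. Then $Y_0\ge L_0$ and
$$-r^{-1}\log\sup\mathcal M\le Y_t\le\mathbb E^{\mathbb P}[\Pi_A|\mathcal F_t].$$
Thus $\sup|Y|\in L^2(\mathbb P)\subset L^1(\mathbb Q)$. Localising, and applying Jensen's inequality to $\log\mathcal N$, we obtain $\mathbb E^{\mathbb Q}\int_0^TZ^2dt<\infty$ and
$$\mathbb E^{\mathbb Q}[\Pi_A]\ge L_0+\mathbb E^{\mathbb Q}\int_0^T\big(\theta Z+\tfrac r2Z^2\big)s\,dt.$$
By the entropy inequality, the producer's certainty equivalent is at most $\mathbb E^{\mathbb Q}[\Pi_P+\frac1{2p}\int_0^T\theta^2s\,dt]$. By (A.5), this is at most
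$$v(0,X_0)-L_0-\mathbb E^{\mathbb Q}\int_0^T\Big(\ell-\frac{ps}2\big(Z-v_x-\theta/p\big)^2\Big)dt,$$
and the integrand is $\tilde\ell$.

(ii) Insert (2.2) in (A.5) and exponentiate. ∎

**Proof of Proposition 3.1 (ii).** By (A.4), every loss is non-negative. The contract with rates $(z^*,\gamma^*)$ has all exponential moments, and its response exists by (R). It has $\ell=0$, hence zero loss. ∎

### A.3 Proof of Lemma 3.2: Regular points

Write $w=v_x$ and $\dot w=w_t$.

*Step 1: $\dot w\ne0$ almost everywhere.* Apply Caccioppoli's inequality to the time difference quotients of $w$. It shows that $\dot w_x\in L^2_{\rm loc}$, and that $\dot w$ is a bounded weak solution of
$$\dot w_t+(G_m\dot w_x+G_w\dot w)_x=0,\qquad\dot w(T,\cdot)=-\varphi'.$$
The coefficients are bounded and Lipschitz in $x$. Write $\dot w=u_2-u_1$, where $u_1$ and $u_2$ solve this equation with terminal values $(\varphi')^+$ and $(\varphi')^-$. These values are not both zero. If one of them is, the strong maximum principle gives $\dot w\neq0$ for $t<T$.

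Otherwise we use the determinant of Karlin and McGregor (1959) [10],
$$\mathcal D(t,x,x')=u_1(t,x)u_2(t,x')-u_2(t,x)u_1(t,x').$$
It solves a uniformly parabolic equation on $\{x<x'\}$ and vanishes on the diagonal. Since $\varphi'$ is non-increasing, $\mathcal D(T,\cdot)$ is non-negative and not identically zero. Hence $\mathcal D>0$ for $t<T$, and $\dot w(t,\cdot)$ has at most one zero.

*Step 2: $\dot w=0$ almost everywhere outside $\mathcal O$.* Sobolev functions which agree on a set have the same derivatives almost everywhere on it. This settles the set $\{w=0\}$.

Let $\Sigma$ be a set on which $\gamma^*$ equals a given kink $\gamma_1$ and $w$ has a given sign. There $\Lambda$ in (A.1) is constant, so
$$w_x=P(w):=h+\gamma_1+C_1w^2,\qquad G(w,w_x)=H_v(\gamma_1)+C_2w^2,$$
with constants $C_1=r\Lambda^2+p(1-\Lambda)^2>0$ and $C_2\ge0$. Almost everywhere on $\Sigma$, it follows that
$$\dot w=-\varphi'-2C_2wP(w),\qquad\dot w_x=P'(w)\dot w.$$
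Differentiating the first identity in $x$ and comparing with the second gives
$$\varphi''(x)-2C_1\varphi'(x)w+2C_2P(w)^2=0.$$
Fix $x$ outside a null set. If this polynomial in $w$ is non-zero, then $w(\cdot,x)$ takes finitely many values on almost all of the section of $\Sigma$. So $\dot w=0$ almost everywhere on that section. If the polynomial is zero, then $C_2=\varphi'(x)=0$, and the first identity gives $\dot w=0$. ∎

### A.4 Proof of Proposition 3.4: Cubic contracts

We first show how estimates on single periods add up. For a bounded function $K'$, put
$$\mathcal S_{\mathcal T}(K')=\sum_i\Delta_i\int_{t_i}^{t_{i+1}}\mathbb E[K'(t,X^*_t)]\,dt.$$

**Lemma A.3.** *Take grids with $|\mathcal T|\to0$, and measures $\mathbb Q$ as in either part of Lemma A.2. Assume that $\theta$ is uniformly bounded and that $\mathbb E^{\mathbb Q}\int_0^T\tilde\ell\,dt\to0$. Let $K'\ge0$ be bounded and continuous on $\mathcal O$, and let $\mathcal C_i\ge0$ be random variables.*

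(i) *If $\mathcal C_i\ge K'(t_i,X_{t_i})-o(1)$, uniformly when $(t_i,X_{t_i})$ lies in a compact subset of $\mathcal O$, then*
$$\sum_i\Delta_i^2\,\mathbb E^{\mathbb Q}[\mathcal C_i]\ge\mathcal S_{\mathcal T}(K')-o(|\mathcal T|).$$

(ii) *If the $\mathcal C_i$ are uniformly bounded and $\mathcal C_i=K'(t_i,X_{t_i})+o(1)$ in the same sense, the sum equals $\mathcal S_{\mathcal T}(K')+o(|\mathcal T|)$.*

*Proof.* Under $\mathbb Q$, the load has drift $-\hat a(Z)+\theta s$ and variance $s$. Drive $X^*$ by the same Brownian motion. By (A.4), (R) and Gronwall's lemma, $\mathbb E^{\mathbb Q}\sup|X-X^*|^2\to0$. For bounded uniformly continuous $\rho$, this gives
$$\sum_i\Delta_i^2\,\mathbb E^{\mathbb Q}[\rho(t_i,X_{t_i})]=\mathcal S_{\mathcal T}(\rho)+o(|\mathcal T|).$$
Now let $\rho\in C_c(\mathcal O)$ with $0\le\rho\le1$. In case (i), $\mathcal C_i\ge\rho K'-o(1)$. In case (ii), $|\mathcal C_i-\rho K'|\le C(1-\rho)+o(1)$. Apply the display to $\rho K'$ and to $1-\rho$. Finally,
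$$\mathcal S_{\mathcal T}(1-\rho)\le|\mathcal T|\,\mathbb E\int_0^T(1-\rho)(t,X_t^*)\,dt,$$
and the expectation tends to zero as $\rho\uparrow\mathbf 1_{\mathcal O}$, by Lemma 3.2 and (T4). ∎

*Step 1: the response.* Fix a period $[t_i,t_{i+1}]$ of length $\Delta$, and $X_{t_i}=x$. Write $\Psi=\Psi^{t_i,x}$. Let $u$ be the solution of (2.3) with terminal value $\Psi(\cdot-x)$ given by (T1). Its gradient is bounded uniformly in $i$, $x$ and the grid. By the maximum principle, $u$ depends continuously on $x$ and on the coefficients of $\Psi$.

Section 2.3 shows that $e_i(x)=u(t_i,x)$, which is therefore Borel with linear growth. It also shows that (3.6) has the form (2.1), with $Z=u_x$ and $\Gamma=u_{xx}-ru_x^2$. The feedback $(\hat a(Z),\hat s(\Gamma))$ is Lipschitz in the load on each period. So the optimal response exists, is unique, and yields $L_0$.

*Step 2: expansion of the rates.* Work under the measure $\mathbb Q$ of Lemma A.2 (ii), conditionally on $\mathcal F_{t_i}$. Put
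$$y_t=X_t-x,\qquad R_t=Z_t-\Psi'(y_t),\qquad S_t=u_{xx}(t,X_t)-\Psi''(y_t).$$
Differentiating (2.3) in $x$ gives $dZ=(-f'+s(rZ+\theta)u_{xx})\,dt+u_{xx}\,dM^{\mathbb Q}$, where $M^{\mathbb Q}$ is the martingale part of $X$. Hence $R_{t_{i+1}}=0$ and
$$dR=\big(\beta+s(rZ+\theta)S\big)dt+S\,dM^{\mathbb Q},\qquad\beta=-f'(X)+(a+rsZ)\Psi''(y)-\tfrac12s\Psi'''(y).$$
For a constant $\bar\beta$, let $\bar R_t=R_t+\bar\beta(t_{i+1}-t)$. Apply Itô's formula to $\bar R^2$, and use $2|\bar R(\beta-\bar\beta)|\le\bar R^2/\Delta+\Delta(\beta-\bar\beta)^2$. Gronwall's lemma gives
$$\sup_t\mathbb E\bar R_t^2+\mathbb E\int S^2dt\le C\Delta\,\mathbb E\int(\beta-\bar\beta)^2dt, \tag{A.6}$$
with integrals over the period.

Write $\|\cdot\|^2=\Delta^{-1}\mathbb E\int(\cdot)^2dt$. Since $\beta$ is bounded, the choice $\bar\beta=0$ gives $\|R\|\le C\Delta$ and $\|S\|\le C\sqrt\Delta$. Next let $\bar\beta$ be the value of $\beta$ at $y=R=S=0$. Then $|\beta-\bar\beta|\le C(|y|+|R|+|S|)$, and (A.6) improves the second bound to $\|S\|\le C\Delta$. With $z=z^*(t_i,x)$, and with $b,\gamma^\flat,\zeta$ evaluated at $(t_i,x)$, we conclude that
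$$\|Z-z-by\|+\|\Gamma-\gamma^\flat-(\zeta-2rzb)y\|\le C\Delta. \tag{A.7}$$

*Step 3: a uniform bound.* Put $e=\Gamma-\gamma^\flat$ and $e'=-q(Z)-\gamma^*(t_i,x)$. If $|e|\le\eta|\gamma^\flat-\gamma^*(t_i,x)|$, then $s=s^*(t_i,x)$ by (3.5), so $B(-q(Z),s)\le Ce'^2$. Otherwise $|\Gamma+q(Z)|\le(1+1/\eta)|e|+|e'|$. In both cases, (A.2), (A.3) and (R) give
$$\ell\le C(\Delta+y^2+R^2+S^2).$$
Thus $\mathcal C_i:=\Delta^{-2}\mathbb E\int\ell\,dt\le C$. Moreover, $\ell/\Delta$ is uniformly integrable under $\Delta^{-1}dt\otimes\mathbb Q$ along any sequence with $\Delta\to0$.

*Step 4: the limit.* Let $\Delta\to0$, and let $(t_i,x)$ converge to a point of $\mathcal O$. By (A.7) and (R), in probability,
$$Z-z^*(t,X_t)=(\gamma^\flat-\gamma^0)y+o(\sqrt\Delta).$$
Hence $\Phi(Z)-\Phi(z^*)=\frac12\Phi_{zz}(\gamma^\flat-\gamma^0)^2y^2+o(\Delta)$.

If $\hat s'(\gamma^*)=0$, both $\gamma^\flat$ and $\gamma^*$ are interior to $I$. So $B(-q(Z),s)=0$ with probability tending to one.

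If $\hat s'(\gamma^*)>0$, then $\gamma^\flat=\gamma^*$. We have $q(Z)=-\gamma^*(t,X_t)+q_z(Z-z^*(t,X_t))+o(\sqrt\Delta)$. With (A.7), this gives $\Gamma+q(Z)=(\zeta-\zeta^*)y+o(\sqrt\Delta)$. By (A.3),
$$B(-q(Z),s)=\tfrac14\hat s'(\gamma^*)(\zeta-\zeta^*)^2y^2+o(\Delta).$$
Finally, $\|y\|^2/\Delta\to s^*/2$. Therefore $\mathcal C_i=K^\flat(t_i,x)+o(1)$, locally uniformly on $\mathcal O$.

*Step 5: summation.* Let $J_t=\int_0^t\ell$. Since $\ell$ and the $\mathcal C_i$ are bounded, $\mathbb E^{\mathbb Q}[J_T-J_t|\mathcal F_t]\le C|\mathcal T|$. Hence
$$\mathbb E^{\mathbb Q}J_T^2=2\,\mathbb E^{\mathbb Q}\int_0^T(J_T-J_t)\,dJ_t\le C|\mathcal T|^2.$$
As $J_T$ is bounded, Lemma A.2 (ii) shows that the loss is $\mathbb E^{\mathbb Q}J_T+O(|\mathcal T|^2)$. Lemma A.3 (ii) concludes. ∎

### A.5 Proof of Theorem 3.3: Value of finitely many readings

**Lemma A.4** (The consumer's value between readings). *In Lemma A.2 (i), let $\xi$ be a Borel function of the readings. For almost every history up to $t_i$, there is a solution $u\in C^{1,2}((t_i,t_{i+1})\times\mathbb R)$ of (2.3) with the following properties under the conditional law given $\mathcal F_{t_i}$:*
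$$Z_t=u_x(t,X_t),\qquad s_t=\hat s(u_{xx}-ru_x^2)(t,X_t),\qquad\lim_{t\downarrow t_i}u(t,X_t)\text{ is a constant}. \tag{A.8}$$

*Proof.* Put $D_{t,t'}=\exp(r\int_t^{t'}(c-f))$. Apply (T3) to the joint laws of $X$ and the accumulated cost. These are stable under conditioning and pasting. Their graph is analytic, because the characteristics can be chosen Borel in the law [15].

Fix the readings up to $t_i$. On the period, the minimal conditional expectation of $D_{t,T}e^{-r\xi}$ then has the form
$$U_\phi(t,x)=\inf\mathbb E_{t,x}\big[D_{t,t_{i+1}}\phi(X_{t_{i+1}})\big],$$
for a universally measurable $\phi:\mathbb R\to[0,\infty]$. Optimality of $\mathbb P$ gives, for each $t$,
$$D_{0,t}U_\phi(t,X_t)=\mathbb E^{\mathbb P}\big[e^{-r\Pi_A}\,\big|\,X_{\cdot\wedge t}\big]\in(0,\infty)\quad\text{a.s.} \tag{A.9}$$
In particular we may assume $U_\phi(t_i,X_{t_i})<\infty$. We claim that, for any $\phi$ with this property, $U_\phi$ is a classical solution on the open strip of
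$$U_t+\min_{a,s}\big\{\tfrac12sU_{xx}-aU_x+r(c(a,s)-f)U\big\}=0. \tag{A.10}$$

*Smooth data.* If $\phi$ is smooth, positive, and constant outside a compact set, the claim follows from (T1) and (2.2), with $U=e^{-ru}$. The solution also extends to times before $t_i$.

*Lower semicontinuous data with $\inf\phi>0$.* Take smooth $\phi_n\uparrow\phi$ as above. By Harnack's inequality, the $U_{\phi_n}$ are locally bounded by a multiple of $U_\phi(t_i,X_{t_i})$. By (T2), they increase to a positive classical solution $\bar U\le U_\phi$.

From an interior point $(t,x)$, run the feedback which attains the minimum for $\bar U$ in (A.10), using (T4). Then $D_{t,t'}\bar U(t',X_{t'})$ is a positive local martingale. Its lower limit as $t'\uparrow t_{i+1}$ is at least $D_{t,t_{i+1}}\phi_n(X_{t_{i+1}})$, for every $n$. Fatou's lemma gives $U_\phi\le\bar U$.

*General data.* By outer regularity of finite measures, $U_\phi$ is the infimum of the $U_{\phi'}$ over lower semicontinuous $\phi'\ge\phi$ with positive infimum. Fix one such majorant $\phi_1$ with $U_{\phi_1}(t_i,X_{t_i})<\infty$. We may restrict to $\phi'\le\phi_1$. This family of solutions is directed downwards, and it is relatively compact in $C^{1,2}_{\rm loc}$ by (T2). Its infimum is therefore a classical solution. The claim is proved.

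If $U_\phi$ vanished at an interior point, Harnack's inequality would make it vanish at all later times in the open strip. This contradicts (A.9). So $u=-r^{-1}\log U_\phi$ solves (2.3).

The left side of (A.9) is continuous on the open period, so it equals the martingale $\mathcal M_t$ there. Itô's formula gives $Z=u_x$, and the vanishing of the drift identifies $s$. The last property in (A.8) is the right-continuity of $\mathcal M$. ∎

A *cell* consists of a point $(t_0,x_0)$, a length $\Delta$, a classical solution $u$ of (2.3) on $(t_0,t_0+\Delta)\times\mathbb R$, and an Itô process $X$ started at $(t_0,x_0)$. We require that the drift of $X$ be bounded by a fixed constant, and that (A.8) hold. The *cost* of the cell is
$$\mathcal C=\Delta^{-2}\,\mathbb E\int_{t_0}^{t_0+\Delta}\tilde\ell(Z,s)\,dt.$$

**Lemma A.5** (Cost of one period). *For any sequence of cells with $\Delta\to0$ and $(t_0,x_0)\to(\bar t,\bar x)\in\mathcal O$, we have $\liminf\mathcal C\ge K(\bar t,\bar x)$.*

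*Proof.* We omit the index of the sequence. We may assume that $\mathcal C$ converges to a finite limit. Let $z=z^*(t_0,x_0)$ and $\bar s=s^*(\bar t,\bar x)$, and let $u_0$ be the constant in (A.8). For $0<\tau<1$, set
$$\omega_\tau=\frac{X_{t_0+\Delta\tau}-x_0}{\sqrt\Delta},\qquad\psi(\tau,y)=\frac{u(t_0+\Delta\tau,x_0+\sqrt\Delta y)-u_0-z\sqrt\Delta y}{\Delta}.$$
Then $Z=z+\sqrt\Delta\,\psi_y$, and
$$\psi_\tau+f(x_0+\sqrt\Delta y)+H(Z,\psi_{yy}-rZ^2)=0. \tag{A.11}$$

*Step 1: a bound along the path.* By (A.4) and (R),
$$\mathbb E\int_0^1\psi_y(\tau,\omega_\tau)^2d\tau\le C,\qquad\mathbb E\int_0^1(s-\bar s)^2d\tau\to0. \tag{A.12}$$
Along the path, (A.11) gives $\psi_\tau+\frac12s\psi_{yy}=-f-H_m(Z)+k(s)+\frac12rsZ^2$. So the drift of $\psi(\tau,\omega_\tau)$ is bounded by $C(1+|\omega_\tau|+\psi_y^2)$. This process starts from zero. Doob's inequality and (A.12) yield
$$\mathbb E\sup_{0<\tau<1}|\psi(\tau,\omega_\tau)|\le C. \tag{A.13}$$

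*Step 2: a locally uniform bound.* Fix $\eta\in(0,1/4)$ and $Y>1$. Let $Q=[\eta,1-\eta]\times[-Y,Y]$, and take $(\tau_1,y_1)\in Q$ with $\tau_1\le1-2\eta$ and $|y_1|\le Y-1$. Choose $C_0$ larger than $|f(x_0+\sqrt\Delta y)+H(z,-rz^2)|$ on $Q$, along the whole sequence. Put $\hat\psi=\pm\psi+C_0\tau$, using the sign of $\psi(\tau_1,y_1)$.

Suppose that $\hat\psi$ has a local maximum relative to $Q$ at a point with $\tau<1-\eta$ and $|y|<Y$. There $\psi_y=0$, $\pm\psi_{yy}\le0$ and $\hat\psi_\tau\le0$. But (A.11) and the monotonicity of $H_v$ then give $\hat\psi_\tau>0$, a contradiction.

Consider the component of $\{\hat\psi>\hat\psi(\tau_1,y_1)-1\}$ in $Q$ which contains $(\tau_1,y_1)$. It is relatively open and contains a local maximum. So a continuous curve in $Q$ joins $(\tau_1,y_1)$ to $\{\tau=1-\eta\}\cup\{|y|=Y\}$, and along it
$$|\psi|\ge|\psi(\tau_1,y_1)|-1-C_0.$$
By symmetry, assume that the curve ends on $\{\tau=1-\eta\}$ or on $\{y=Y\}$. Consider the event
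$$\omega_{\tau_1}>Y-1,\qquad\max_{\tau\le1-\eta}\omega_\tau<Y,\qquad\omega_{1-\eta}<-Y.$$
On this event, $y-\omega_\tau$ is negative at the start of the curve and positive at its end. Hence the graph of $\omega$ meets the curve.

The probability of the event is at least some $c_0(\eta,Y)>0$. Indeed, it contains the tube of radius $1/4$ around a piecewise linear path $\varpi$ of bounded slope. A Girsanov density bounded in $L^2$ makes $\omega-\varpi$ a martingale with bracket at most $s_+$. By time change, such a martingale stays in $(-1/4,1/4)$ with probability bounded below. The Cauchy–Schwarz inequality transfers this bound to the original measure.

Now (A.13) gives $|\psi(\tau_1,y_1)|\le1+C_0+C/c_0$. So the functions $\psi$ are locally uniformly bounded on $(0,1)\times\mathbb R$.

*Step 3: compactness.* The function $U=(1-e^{-r\Delta\psi})/(r\Delta)$ is locally uniformly bounded, and solves
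$$U_\tau+\max_{a,s}\Big\{\frac s2U_{yy}-\sqrt\Delta(a+rsz)U_y+(1-r\Delta U)\Big(f-az-\frac{rsz^2}2-c(a,s)\Big)\Big\}=0.$$
By (T2), a subsequence of the $U$ converges in $C^{1,2}_{\rm loc}$. The $\psi$ converge in the same sense to the same limit $\psi^\infty$.

*Step 4: the limit.* From here on, $z^*,z^*_x,\gamma^0,I$ and $\Phi_{zz}$ are evaluated at $(\bar t,\bar x)$. By (A.12), $\omega_\tau$ converges in law to a centred Gaussian variable $\bar\omega_\tau$ of variance $\bar s\tau$. This law has full support. The second part of (A.12) and continuity therefore give
$$\hat s\big(\psi^\infty_{yy}-r(z^*)^2\big)=\bar s\quad\text{everywhere on }(0,1)\times\mathbb R.$$
Let $e(\tau,y)=\psi^\infty_y(\tau,y)-z_x^*y$. Then $e_y$ takes values in the interval $I-\gamma^0$. Thus
$$|e(\tau,y)-e(\tau,y')|\ge\operatorname{dist}(\gamma^0,I)\,|y-y'|.$$
Applying this to two independent copies of $\bar\omega_\tau$ gives
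$$\mathbb E\,e(\tau,\bar\omega_\tau)^2\ge\operatorname{Var}e(\tau,\bar\omega_\tau)\ge\operatorname{dist}(\gamma^0,I)^2\,\bar s\tau.$$
On compact sets of $(\tau,y)$ we eventually have $|Z|<A$, and so $\tilde\ell\ge\Phi(Z)-\min\Phi$. By (R), the right side divided by $\Delta$ converges to $\frac12\Phi_{zz}e^2$, locally uniformly. Since $\tilde\ell\ge0$ everywhere, Fatou's lemma gives
$$\liminf\mathcal C\ge\tfrac12\Phi_{zz}\operatorname{dist}(\gamma^0,I)^2\,\bar s\int_0^1\tau\,d\tau=K(\bar t,\bar x).\qquad∎$$

**Proof of (3.3).** On $\mathcal O$, let $\gamma^\sharp$ be the projection of $\gamma^0$ on $I$. For $\eta\in(0,1)$, take $\gamma^\flat=(1-\eta)\gamma^\sharp+\eta\gamma^*$ and $\zeta=\zeta^*$. Outside $\mathcal O$, take $\gamma^\flat=\gamma^*$ and $\zeta=0$. Condition (3.5) holds, because the segment from $\gamma^\sharp$ to $\gamma^*$ lies in $I$. Also $|K^\flat-K|\le C\eta$. Since $\eta$ is arbitrary, Proposition 3.4 gives
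$$V^{\rm SB}-V^{\mathcal T}\le\mathcal S_{\mathcal T}(K)+o(|\mathcal T|).$$

Conversely, take any grids with $|\mathcal T|\to0$. Choose contracts on these grids, and responses, which come within $|\mathcal T|^2$ of $V^{\mathcal T}$. Their losses tend to zero by the bound just proved. By Lemma A.2 (i), each loss is at least
$$\sum_i\Delta_i^2\,\mathbb E^{\mathbb Q}[\mathcal C_i],\qquad\mathcal C_i=\Delta_i^{-2}\,\mathbb E^{\mathbb Q}\Big[\int_{t_i}^{t_{i+1}}\tilde\ell\,dt\,\Big|\,\mathcal F_{t_i}\Big].$$
The measure $\mathbb Q$ is equivalent to $\mathbb P$, and under it the drift is bounded by $\bar\mu A+2pAs_+$. So by Lemma A.4, almost every conditional law defines a cell with cost $\mathcal C_i$. Lemma A.5 and the continuity of $K$ give $\mathcal C_i\ge K(t_i,X_{t_i})-o(1)$, uniformly on compact subsets of $\mathcal O$. Lemma A.3 (i) gives the reverse inequality. ∎

**Proof of (3.4).** Given a grid with $n$ periods, add the dates of the uniform grid with $\lceil\eta n\rceil$ periods. This cannot lower the value, and the new mesh is at most $T/(\eta n)$. On the new grid, two applications of the Cauchy–Schwarz inequality give
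$$\sum_i\Delta_i\int_{t_i}^{t_{i+1}}\bar K\ge\sum_i\Big(\int_{t_i}^{t_{i+1}}\sqrt{\bar K}\Big)^2\ge\frac1{n+\lceil\eta n\rceil}\Big(\int_0^T\sqrt{\bar K}\Big)^2.$$
Apply (3.3), then let $n\to\infty$ and $\eta\to0$. This proves the lower bound.

For the upper bound, let $\rho$ be a positive continuous probability density on $[0,T]$. Choose the dates so that each period has $\rho$-mass $1/n$. Then (3.3) gives $n(V^{\rm SB}-V^{\mathcal T})\to\int_0^T\bar K/\rho$. Let $\rho$ approximate the density proportional to $\sqrt{\bar K}+\eta$, and let $\eta\to0$. ∎

### A.6 Proof of Corollary 3.5: Linear model

Here $\gamma^0=-r(z^*)^2=\gamma^*+\pi$ and $\zeta^*=2p\pi(z^*-w)$. On $\mathcal A$ we have $I=\{\gamma^*\}$. Outside $\mathcal A$ we have $I=[-1/\max_j\lambda_j,\infty)$, which contains $\gamma^0$. This gives $\bar K$. The set $\mathcal A$ is relatively open, so $\int_0^T\bar K>0$ whenever it is non-empty.

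Take $(\gamma^\flat,\zeta)=(\gamma^*,\zeta^*)$ on $\mathcal A$, and $(\gamma^0,0)$ elsewhere. Then (3.5) holds with $\eta=1$, and $K^\flat=K$. The function $e_i(x)$ equals $\kappa\Delta_ix$ plus a constant. Summation by parts in (3.6), using $z^*(T)=0$, gives the contract in (ii).

If $\mathcal A$ is empty, this contract is linear. Its rates are $Z_t=z^*(t_i)+\kappa(t_{i+1}-t)$ and $\Gamma_t=-rZ_t^2$. For a small mesh we have $\Gamma\ge\gamma^*$, so $s=s^*=s_+$. Then $\ell\le C(Z-z^*)^2\le C|\mathcal T|^2$, and Lemma A.2 (ii) completes the proof of (i).

Part (iii) is Proposition 3.4 with $(\gamma^\flat,\zeta)=(\gamma^*,0)$. The excess is positive almost everywhere, because $\pi\ge h$ and, by (A.1), $z^*\neq w$ for $t<T$. ∎
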